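\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,times}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{{\mathbb C}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\jj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\lD}{\lambda_{\mathcal D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Delayed pinning of reversible multi-agent networks: admissible strengths and optimal convergence rates up to absolute constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear consensus networks in which an arbitrary set of agents is pinned by delayed feedback, with strengths that may differ between agents. For undirected and, more generally, reversible networks without transmission delay, one Perron root determines within a factor of eight how large the strengths can be if the system is to be stable for all pinning delays up to $\tau$. The factor is independent of the size, the weights and the pinned set. The same test, with a smaller constant, covers time-varying delays. For these networks the best convergence rate that can be guaranteed for all delays up to $\tau$ has order $\min\{1/\tau,\lD\}$, where $\lD$ is the smallest eigenvalue of the grounded Laplacian, and explicit strengths attain this order. The upper bounds on strengths and rates extend to all strongly connected directed networks with any transmission delay. Two-sided bounds with transmission delay are obtained for reversible networks that are normalised or whose transmission delay is at most the reciprocal of the largest in-degree.
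\end{abstract}

\section{Introduction}
Agents that run the consensus protocol $\dot x=-Lx$ on a strongly connected graph agree on a value determined by their initial states. Pinning control imposes a prescribed value $x^*$ instead, by applying feedback at a subset $\D$ of the agents. Without delays, any positive feedback strength achieves this \cite{CLL}. With a \emph{transmission delay} $\tau_r$ on the links and a \emph{pinning delay} $\tau_p$ in the controllers, the system is
\begin{equation}\label{model}
\dot x_i=\sum_{j\ne i}A_{ij}\big(x_j(t-\tau_r)-x_i(t)\big)-c_i\big(x_i(t-\tau_p)-x^*\big)
\end{equation}
for $i=1,\dots,n$, where $A_{ij}=-L_{ij}\ge0$ are the link weights and $c_i$ are the pinning strengths. We assume the following throughout.

\textbf{(H)} The graph is strongly connected. The strengths $c_i$ are nonnegative, vanish outside $\D$, and are not all zero.

Lu and Atay \cite{LA} studied (\ref{model}) with a common strength $c$. They raised three questions: which pinning delays are admissible, how the answer depends on the topology, and which nodes should be pinned. They analysed a single pinned node and found the dominant root in the limits $c\to0$ and $c\to\infty$, the latter with $c\tau_p<\pi/2$. For general $\D$ they gave a sufficient condition based on the inequalities $|\jj\omega+L_{ii}+ce^{-\jj\omega\tau_p}|>L_{ii}$ for $i\in\D$ and real $\omega$, where $\jj$ is the imaginary unit. This test sees only the degrees of the pinned nodes, and it fails at $\tau_p=\pi/(2c)$ on every network. We shall see that the true margin can be larger by a factor of order $n$.

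The difficulty is that $L$ does not commute with $C=\diag\{c_1,\dots,c_n\}$. Exact margins and rates are known for delayed consensus systems that split into scalar modes \cite{OM,BF,Pirani,MK}. For non-commuting models there are asymptotic results for weak coupling \cite{HC} and a recent analysis of a three-node family \cite{AMM}. Sufficient conditions are available for impulsive pinning with actuation delays \cite{ASZ}. Limits on the delay margin of single-loop systems are studied in \cite{MM,RKL}. We know of no earlier necessary condition for (\ref{model}) that matches a sufficient one uniformly over undirected networks and pinned sets.

In this paper we give such conditions and use them to answer the three questions up to absolute constants. First, we bound the strengths and the convergence rate from above on every network satisfying (H). Next, for reversible networks with $\tau_r=0$, we prove that
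\begin{align*}
C\prec\tfrac12\big(L+\tfrac\pi\tau I\big)&\ \Longrightarrow\ \text{stability for all }\tau_p\in[0,\tau]\\
&\ \Longrightarrow\ C\preceq4\big(L+\tfrac\pi\tau I\big).
\end{align*}
In topological terms, $\tau$ times the total strength on any group of pinned nodes can be at most of the order of the number of agents that the group influences within time $\tau$. For the same networks we then show that the best guaranteed convergence rate $r^*$ satisfies
\[
\max\Big\{\frac{\tau}{4\pi},\frac1{\lD}\Big\}\le\frac1{r^*}\le2\tau+\frac3{\lD},
\]
where $\lD$ is the smallest eigenvalue of $L$ with the pinned rows and columns deleted. Thus the nodes can be selected without knowing the delay, at the cost of a constant factor, provided that the strengths are then tuned individually. Finally, we show that a transmission delay replaces $\tau$ by an explicit effective delay, if the reversible network is normalised or $\tau_r\max_iL_{ii}\le1$.

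The necessary conditions rest on Vesentini's theorem on the subharmonicity of the spectral radius \cite{Ves}. It carries information from the imaginary axis, where the loop matrix need not be normal, to the positive real axis, where Perron--Frobenius theory applies, and the loss does not depend on the dimension. The sufficient conditions for constant delays use quadratic forms, as is common in congestion control \cite{Mas}.

\section{Notation and Preliminaries}
We write $\rho(\cdot)$ for the spectral radius and $\one=[1,\dots,1]^\top$. Let $K=\diag\{L_{11},\dots,L_{nn}\}$, so that $L=K-A$ and $L\one=0$. With $y=x-x^*\one$, system (\ref{model}) reads
\begin{equation}\label{sys}
\dot y=-Ky+Ay(t-\tau_r)-Cy(t-\tau_p).
\end{equation}
Its characteristic roots are the zeros of $\det\Delta(\lambda)$, where
\[
\Delta(\lambda)=N(\lambda)+Ce^{-\lambda\tau_p},\quad N(\lambda)=\lambda I+K-Ae^{-\lambda\tau_r}.
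\]
The \emph{convergence rate} $r(C,\tau_p)$ is minus the largest real part of a root, and the system is \emph{stable} if this rate is positive. The transmission delay is regarded as fixed. We call $\tau>0$ \emph{admissible} if (\ref{sys}) is stable for every $\tau_p\in[0,\tau]$, and denote the supremum of the admissible values by $\tau_p^*$. The \emph{optimal guaranteed rate} is
\[
r^*=r^*(\D,\tau)=\sup_C\ \inf_{0\le\tau_p\le\tau}r(C,\tau_p),
\]
where $C$ ranges over the diagonal matrices allowed by (H). Deleting the rows and columns of $L$ indexed by $\D$ gives the \emph{grounded Laplacian}. It is a nonsingular M-matrix, and $\lD>0$ denotes its smallest real eigenvalue. If all nodes are pinned, we put $\lD=\infty$.

\begin{lemma}\label{lem:dd}
Let $\Re\lambda\ge0$, and let $Z\ne0$ be a diagonal matrix whose entries have nonnegative real parts. Then $Z+K-Ae^{-\lambda\tau_r}$ is nonsingular.
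\end{lemma}
\begin{IEEEproof}
The matrix is irreducible and diagonally dominant, strictly so in each row with $Z_{ii}\ne0$. Such matrices are nonsingular \cite{Tau}.
\end{IEEEproof}

It follows that (\ref{sys}) is stable for $\tau_p=0$, and that a root $\jj\omega$ on the imaginary axis must have $\cos\omega\tau_p\le0$, so that
\begin{equation}\label{low}
|\omega|\tau_p\ge\pi/2.
\end{equation}
It also follows that the loop matrix
\[
G(\lambda)=N(\lambda)^{-1}C
\]
is defined for $\Re\lambda\ge0$, $\lambda\ne0$. Its eigenvalues $z$ have $\Re z\ge0$, as one sees by taking $Z=\lambda I-C/z$. For real $\sigma>0$, the matrix $N(\sigma)$ is an irreducible nonsingular M-matrix. Hence $\rho(G(\sigma))$ is a positive eigenvalue of $G(\sigma)$ with a positive eigenvector.

We use two known facts. As $\tau_p$ varies, stability can be lost only through a root on the imaginary axis \cite{RW}. So $\tau$ is admissible if no such root exists for any $\tau_p\le\tau$. The second fact is Vesentini's theorem; see also \cite[Sec.~6.4]{Ran}.

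\begin{lemma}[\cite{Ves}]\label{lem:ves}
If $F$ is a holomorphic matrix function on a domain in $\C$, then $\log\rho(F)$ is subharmonic there (or identically $-\infty$).
\end{lemma}

The network is \emph{reversible} if there are $w_i>0$ with $w_iA_{ij}=w_jA_{ji}$ for all $i,j$. Examples are undirected networks, for which we take $w_i=1$, and their degree-normalised versions. For a reversible network, norms, adjoints and the order $\preceq$ refer to $\ip uv=\sum_iw_i\bar u_iv_i$. Then $K$, $A$ and $C$ are self-adjoint, and $L\succeq0$. Let $\mu(C)>0$ be the smallest eigenvalue of $L+C$, and define
\begin{equation}\label{beta}
\beta(\sigma)=\rho\big((L+\sigma I)^{-1}C\big),\qquad\sigma>0.
\end{equation}
In the reversible case, $\beta(\sigma)$ is the least number $\beta$ with $C\preceq\beta(L+\sigma I)$. This description gives
\begin{gather}
\beta(\sigma')\le\beta(\sigma)\le(\sigma'/\sigma)\,\beta(\sigma')\quad\text{for }\sigma\le\sigma',\label{mono}\\
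\mu(C)\le\min\{\sigma\beta(\sigma),\lD\}.\label{mu}
\end{gather}
For (\ref{mu}), test $L+C$ on $\one$ and on vectors that vanish on $\D$. Finally, if $M\succ0$, $C\preceq\gamma M$, and a complex function $\varphi$ satisfies $|\varphi(\nu)|\le1/\nu$ on the spectrum of $M$, then
\begin{equation}\label{calc}
\|C^{1/2}\varphi(M)C^{1/2}\|\le\|M^{-1/2}C^{1/2}\|^2\le\gamma.
\end{equation}

\section{Limits on pinning strengths and convergence rates}
In this section the network may be directed and $\tau_r\ge0$ is arbitrary. The next lemma adapts the conformal mapping argument for gain margins \cite{KT}. The use of the spectral radius in the multivariable version of that problem goes back to \cite{BFT}.

\begin{lemma}\label{lem:koebe}
Let $\tau_p>0$, $0<\delta\le1$ and $r\ge0$. Suppose that for every $\alpha\in[1-\delta,1]$ the system with strengths $\alpha C$ has no root in $\Pi=\{\Re\lambda>-r\}$. Put $T(\lambda)=e^{-\lambda\tau_p}\Delta(\lambda)^{-1}C$. If $\sigma>-r$ and $z>0$ is an eigenvalue of $T(\sigma)$, then
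\[
\delta z\le\frac{4q}{(1+q)^2},\qquad q=e^{-(\sigma+r)\tau_p}.
\]
\end{lemma}
\begin{IEEEproof}
Since $N+\alpha e^{-\lambda\tau_p}C=\Delta\,(I-(1-\alpha)T)$, the matrix $\delta T(\lambda)$ has no eigenvalue in $[1,\infty)$ for $\lambda\in\Pi$. The function
\[
\psi(z)=\frac{1-\sqrt{1-z}}{1+\sqrt{1-z}}
\]
maps $\C\setminus[1,\infty)$ conformally onto the unit disc, with inverse $q\mapsto4q/(1+q)^2$. So $F(\lambda)=\psi(\delta T(\lambda))$ is holomorphic on $\Pi$ and $\rho(F)<1$. By Lemma~\ref{lem:ves},
\[
u(\lambda)=\log\rho(F(\lambda))+\tau_p(\Re\lambda+r)
\]
is subharmonic. Its upper limit at each point of the line $\Re\lambda=-r$ is at most zero. As $|\lambda|\to\infty$ in $\Pi$, we have $\|\Delta(\lambda)^{-1}\|=O(1/|\lambda|)$. Since $\psi(0)=0$, this gives $\rho(F)=O(e^{-\tau_p\Re\lambda}/|\lambda|)$ and $u\to-\infty$. By the maximum principle, $u\le0$. Hence $0<\psi(\delta z)\le q$, which is the claim.
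\end{IEEEproof}

\begin{proposition}\label{prop:nec}
If $\tau$ is admissible, then
\begin{equation}\label{high}
\rho(G(\jj\omega))<1\quad\text{for }|\omega|\ge3\pi/(2\tau),
\end{equation}
and $\rho(G(\sigma))\le4(1-e^{-\sigma\tau/3})^{-2}$ for all $\sigma>0$. In particular,
\begin{equation}\label{nec}
\rho(G(4/\tau))<7.5.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The function $\rho(G(\jj\omega))$ is even, is continuous for $\omega\ne0$, and tends to zero at infinity. If (\ref{high}) fails, then $G(\jj\omega)$ has an eigenvalue $e^{\jj\phi}$ for some $\omega\ge3\pi/(2\tau)$. Its real part is nonnegative, so we may take $|\phi|\le\pi/2$. Then $\jj\omega$ is a root for $\tau_p=(\pi+\phi)/\omega\le\tau$, a contradiction.

Now take strengths $\alpha C$ with $0<\alpha\le1$, and let $\tau_p\le\tau/3$. By (\ref{low}), an imaginary root would have $|\omega|\ge3\pi/(2\tau)$, which (\ref{high}) excludes. So these systems are stable at $\tau_p=\tau/3$. For $\alpha=0$ there is no root with $\Re\lambda>0$. Thus Lemma~\ref{lem:koebe} applies with $\tau_p=\tau/3$, $\delta=1$ and $r=0$. With $\varrho=\rho(G(\sigma))$, the matrix $T(\sigma)=(I+qG(\sigma))^{-1}qG(\sigma)$ has the eigenvalue $q\varrho/(1+q\varrho)$. The resulting inequality rearranges to $\varrho\le4/(1-q)^2$.
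\end{IEEEproof}

We next turn these bounds into limits on the convergence rate. Part (c) below concerns an exactly known delay and a relative tolerance $\delta$ in the overall strength.

\begin{proposition}\label{prop:lim}
For every $C$ satisfying (H) and every $\tau>0$:
\begin{enumerate}
\item[(a)] $r(C,\tau_p)\le\lD$ for all $\tau_p\ge0$;
\item[(b)] $\inf_{\tau_p\le\tau}r(C,\tau_p)\le30/\tau$;
\item[(c)] $\inf_{1-\delta\le\alpha\le1}r(\alpha C,\tau)\le\tau^{-1}\log(4/\delta)$ for $0<\delta<1$.
\end{enumerate}
In particular, $r^*\le\min\{30/\tau,\lD\}$.
\end{proposition}
\begin{IEEEproof}
(a) For real $x$, the matrix $\Delta(-x)$ is irreducible with nonpositive off-diagonal entries. Its smallest real eigenvalue $f(x)$ is continuous in $x$ and has a positive eigenvector. Lemma~\ref{lem:dd} gives $f(0)>0$. If $\lD<\infty$, monotonicity of the Perron root gives $f(x)\le\lD-x$ for $x\ge0$. Hence there is a root in $[-\lD,0)$.

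(b) Let $r$ be the infimum. We may suppose $r>0$, so that $\tau$ is admissible. Take $\tau_p=0$. Then $f$ has no zero in $[0,r)$, so $f(r)\ge0$. Put $\sigma=4/\tau$ and $\varrho=\rho(G(\sigma))$. The positive eigenvectors $u$ of $\Delta(-r)$ and $v$ of $G(\sigma)$ satisfy
\begin{align*}
e^{r\tau_r}(Au)_i&\le(L_{ii}+c_i-r)u_i,\\
e^{-\sigma\tau_r}(Av)_i&=(L_{ii}-c_i/\varrho+\sigma)v_i.
\end{align*}
We eliminate $c_i$ by a geometric mean, as in \cite{King}. Let $\alpha=1/(1+\varrho)$, $z_i=u_i^\alpha v_i^{1-\alpha}$ and $x=\alpha(r-\sigma\varrho)$. H\"older's inequality and the inequality of arithmetic and geometric means give
\[
e^{x\tau_r}(Az)_i\le(L_{ii}-x)z_i.
\]
At an index where $z_i$ is smallest, $(Az)_i\ge L_{ii}z_i$. Thus $x\le0$, and $r\le\sigma\varrho\le30/\tau$ by (\ref{nec}).

(c) Again suppose that the infimum $r$ is positive. We have $T(0)\one=(L+C)^{-1}C\one=\one$. Lemma~\ref{lem:koebe} with $\sigma=0$ and $z=1$ gives $\delta\le4e^{-r\tau}$.
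\end{IEEEproof}

\begin{remark}\label{rem:ring}
On directed networks, (\ref{nec}) has no converse with a constant independent of $n$. Take $\tau_r=0$, $C=cI$, and a directed ring of $n\ge3$ nodes with link weight $2\pi/(\tau\sin(2\pi/n))$. Then $\rho(G(4/\tau))=c\tau/4$. But $L$ has the eigenvalue $(2\pi/\tau)(\tan(\pi/n)-\jj)$, so (\ref{high}) at $\omega=2\pi/\tau$ requires $c\tau<2\pi\tan(\pi/n)$.
\end{remark}

\section{Two-sided estimation of the admissible pinning delay}
For reversible networks the converse does hold. We take $\tau_r=0$ in this section and the next. If $\lambda$ is a root and $v$ is a unit vector with $\Delta(\lambda)v=0$, then
\begin{equation}\label{scalar}
\lambda+a+be^{-\lambda\tau_p}=0,
\end{equation}
where $a=\ip v{Lv}\ge0$ and $b=\ip v{Cv}\ge0$. These numbers satisfy $a+b\ge\mu(C)$ and $b\le\beta(\sigma)(a+\sigma)$ for all $\sigma>0$.

\begin{proposition}\label{prop:main}
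Suppose that the network is reversible and $\tau_r=0$. If $\beta(\pi/\tau)<1/2$, then $\tau$ is admissible. If $\tau$ is admissible, then $\beta(\pi/\tau)\le4$. Consequently, $0<\tau_p^*<\infty$ and
\[
\tfrac12\le\beta(\pi/\tau_p^*)\le4.
\]
\end{proposition}
\begin{IEEEproof}
Put $\sigma=\pi/\tau$. Suppose that there is an imaginary root $\jj\omega$ for some $\tau_p\le\tau$. By (\ref{low}) we may assume $\phi=\omega\tau_p\ge\pi/2$. Equation (\ref{scalar}) gives $a=-b\cos\phi$ and $\omega=b\sin\phi$. Since $\sigma\le\pi\omega/\phi$,
\[
a+\sigma\le b\Big(\frac{\pi\sin\phi}{\phi}-\cos\phi\Big).
\]
For $\pi/2\le\phi\le2$, the bracket is at most $\pi/\phi+\phi-\pi/2\le2$. For $\phi\ge2$, it is at most $(1+\pi^2/4)^{1/2}<2$. Hence $\beta(\sigma)\ge1/2$, which proves the first assertion.

Conversely, let $\tau$ be admissible. For $\omega>0$, a nonzero eigenvalue of $G(\jj\omega)$ has the form $b/(a+\jj\omega)$ with $a,b\ge0$, so its argument lies in $[-\pi/2,0]$. The proof of (\ref{high}) therefore gives $\rho(G(\jj\omega))<1$ for all $|\omega|\ge\sigma$. Consider
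\[
F(\lambda)=\frac{\lambda}{\lambda+\sigma}(\lambda I+L)^{-1}C.
\]
Since $L$ is self-adjoint, the singularity at zero is removable. So $F$ is holomorphic on the closed right half-plane, and it vanishes at infinity. For $\nu\ge0$, the Cauchy--Schwarz inequality gives $|\omega|(\nu+\sigma)\le|\jj\omega+\sigma|\,|\jj\omega+\nu|$. By (\ref{calc}) with $M=L+\sigma I$,
\[
\rho(F(\jj\omega))\le\beta(\sigma)\quad\text{for all real }\omega.
\]
Moreover, $\rho(F(\jj\omega))<1$ for $|\omega|\ge\sigma$. The function
\[
u(\lambda)=\log\rho(F(\lambda))+\log\rho(F(\sigma^2/\lambda))
\]
is subharmonic for $\Re\lambda>0$ and tends to $-\infty$ at $0$ and at $\infty$. On the imaginary axis, one of $\lambda$ and $\sigma^2/\lambda$ has modulus at least $\sigma$, so $u\le\log\beta(\sigma)$ there. The maximum principle at $\lambda=\sigma$ gives $(\beta(\sigma)/2)^2\le\beta(\sigma)$, that is, $\beta(\sigma)\le4$.

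The last assertion follows because $\beta$ is continuous, tends to zero as $\sigma\to\infty$, and tends to infinity as $\sigma\to0$ by (\ref{mu}).
\end{IEEEproof}

\begin{remark}
Multiplying $C$ by a positive number multiplies $\beta$ by the same number. For a given $\tau$, Proposition~\ref{prop:main} thus determines the largest usable multiple of any strength profile within a factor of eight. The constant $1/2$ cannot be increased on any network. Indeed, for $C=cI$ we have $\beta(\pi/\tau)=c\tau/\pi$, and $\jj c$ is a root when $c\tau_p=\pi/2$.
\end{remark}

We now express $\beta$ through the topology. Fix $\sigma>0$. For a nonempty node set $S$, let $h^S$ equal $1$ on $S$ and solve $(L+\sigma I)h^S=0$ outside $S$. Then $h^S_i\in(0,1]$ is the probability that the random walk with jump rates $A_{ij}$, started at $i$, reaches $S$ before an independent exponential time of mean $1/\sigma$. Define
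\[
n_\sigma(S)=\sum_iw_ih^S_i,\qquad
\Gamma(\sigma)=\max_{\emptyset\ne S\subseteq\D}\frac{\sum_{i\in S}w_ic_i}{\sigma\,n_\sigma(S)}.
\]
On an undirected network, $n_\sigma(S)$ is the expected number of agents whose walks reach $S$ by that time.

\begin{corollary}\label{cor:top}
On a reversible network, $\Gamma(\sigma)\le\beta(\sigma)\le4\Gamma(\sigma)$. Hence, for $\tau_r=0$, the condition $\Gamma(\pi/\tau)<1/8$ is sufficient and the condition $\Gamma(\pi/\tau)\le4$ is necessary for $\tau$ to be admissible.
\end{corollary}
\begin{IEEEproof}
The comparison of $\Gamma$ and $\beta$ is Maz'ya's capacitary inequality \cite{Maz}, \cite[Sec.~2.4]{FOT}, whose proof we recall. Let $\E(f,f')=\ip f{(L+\sigma I)f'}$ and $\E(f)=\E(f,f)$. The vector $(L+\sigma I)h^S$ is nonnegative and supported on $S$, and
\[
\E(h^S)=\ip\one{(L+\sigma I)h^S}=\sigma n_\sigma(S).
\]
Testing $C\preceq\beta(\sigma)(L+\sigma I)$ on $h^S$ gives $\Gamma\le\beta$.

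For the other inequality it suffices to consider $f\ge0$, since $\E(|f|)\le\E(f)$. For $t>0$ let $S_t=\{i\in\D:f_i\ge t\}$ and $h_t=h^{S_t}$, with $h^\emptyset=0$. Then $\E(f,h_t)\ge t\E(h_t)$, and $\E(h_{t'},h_t)=\E(h_t)$ for $t'\le t$. So $U=\int_0^\infty h_t\,dt$ satisfies
\[
\E(U)=\int_0^\infty2t\,\E(h_t)\,dt\le2\E(f,U).
\]
The Cauchy--Schwarz inequality gives $\E(U)\le4\E(f)$. Finally,
\[
\ip f{Cf}=\int_0^\infty2t\sum_{i\in S_t}w_ic_i\,dt\le\Gamma(\sigma)\E(U).
\]
The statement on admissibility follows from Proposition~\ref{prop:main}.
\end{IEEEproof}

As an illustration, pin one node with strength $c$ in a $d$-dimensional periodic lattice with equal sides, $n$ nodes and unit weights. Then $\beta(\sigma)=(c/n)\sum_k(\sigma+\nu_k)^{-1}$, where $\nu_k$ are the eigenvalues of $L$. Comparison with an integral shows that, for $\sigma\le1$, this has the order of $c/(n\sigma)+c\,g_d(\sigma)$, with constants depending only on $d$. Here $g_1=\sigma^{-1/2}$, $g_2=\log(2/\sigma)$, and $g_d=1$ for $d\ge3$. For fixed small $c$ and large $n$, it follows that $\tau_p^*$ has order $c^{-2}$ if $d=1$, that $\log\tau_p^*$ has order $1/c$ if $d=2$, and that $\tau_p^*$ has order $n/c$ if $d\ge3$. The margin thus grows with the lattice exactly in the dimensions where the random walk is transient.

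The same test covers controllers with separate, time-varying delays, including asynchronous sampled-data controllers:
\begin{equation}\label{tv}
\dot y_i=-(Ly)_i-c_iy_i(t-\tau_i(t)),\qquad0\le\tau_i(t)\le\tau.
\end{equation}
For one isolated agent, time variation lowers the critical value of $c\tau$ from $\pi/2$ to $3/2$ \cite{Yorke}. We show that the loss remains a bounded factor on networks. The proof treats the delay as a perturbation, as in \cite{KL}, but uses positivity for the fast part of the response, so that the degrees do not enter.

\begin{proposition}\label{prop:tv}
Suppose that the network is reversible and $\beta(\pi/\tau)\le1/10$. Then, for all measurable delays $\tau_i(\cdot)$ and continuous initial data, the solution of (\ref{tv}) is $O(e^{-\mu(C)t/2})$. In particular, if $\tau$ is admissible for $C$ with $\tau_r=0$, then all solutions of (\ref{tv}) with strengths $C/40$ decay exponentially.
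\end{proposition}
\begin{IEEEproof}
Rescale time so that $\tau=1$. Put $M=L+C$ and $r=\mu(C)/2$. Then $C\preceq\frac1{11}(M+\pi I)$, and $r\le\pi/20$ by (\ref{mu}). For $t\ge0$ write $(Rf)_i(t)=f_i(t)-f_i(t-\tau_i(t))$ and $\xi=Ry$, so that $\dot y=-My+C\xi$. Decompose $y=y^0+p+u$. Here $y^0$ equals the initial function for $t\le0$ and $e^{-Mt}y(0)$ for $t\ge0$, while $p$ and $u$ vanish for $t\le0$ and solve
\[
\dot p=-(M+(\pi+r)I)p+C\xi,\qquad\dot u=-Mu+(\pi+r)p.
\]
We use the seminorm
\[
[f]^2=\sum_{k\ge0}\ip{\bar f(k)}{C\bar f(k)},\quad\bar f_i(k)=\sup_{k\le t<k+1}e^{rt}|f_i(t)|.
\]
First replace $\xi$ by zero for $t\ge k_1$, where $k_1$ is a positive integer. This makes $[\xi]$ finite and does not change $p$ or $u$ before time $k_1$.

The matrices $e^{-(M+\pi I)t}$ are entrywise nonnegative. Hence $\bar p(k)\le\sum_{d=0}^kP_dC\bar\xi(k-d)$ entrywise, where
\[
P_d=\int_{\max\{d-1,0\}}^{d+1}e^{-(M+\pi I)t}dt,\quad\sum_{d\ge0}P_d=2(M+\pi I)^{-1}.
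\]
The symbol $\sum_dC^{1/2}P_dC^{1/2}e^{\jj d\phi}$ is dominated entrywise by its value at $\phi=0$, which has norm at most $2/11$. Parseval's identity gives $[p]\le\frac2{11}[\xi]$. For $k\le t<k+1$,
\[
e^{rt}|(Rp)_i(t)|\le\bar p_i(k)+e^r\max\{\bar p_i(k),\bar p_i(k-1)\}.
\]
Therefore $[Rp]\le\frac2{11}(1+\sqrt2e^r)[\xi]$.

The transfer function from $C^{1/2}\xi$ to $C^{1/2}\dot u$ is
\[
(\pi+r)\,C^{1/2}\lambda(\lambda I+M)^{-1}((\lambda+\pi+r)I+M)^{-1}C^{1/2}.
\]
Every eigenvalue $\nu$ of $M$ is at least $2r$. On the line $\Re\lambda=-r$ we thus have $|\lambda|\le|\lambda+\nu|$ and $|\lambda+\pi+r+\nu|\ge\nu+\pi$. By (\ref{calc}), the transfer function has norm at most $(\pi+r)/11$ on this line. Since $\|e^{rt}C^{1/2}\xi\|_{L^2}\le[\xi]$, Plancherel's theorem gives $\|e^{rt}C^{1/2}\dot u\|_{L^2}\le\frac{\pi+r}{11}[\xi]$. For $k\le t<k+1$, the Cauchy--Schwarz inequality on $[t-1,t]$ gives
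\[
e^{2rt}|(Ru)_i(t)|^2\le e^{2r}\int_{k-1}^{k+1}e^{2rt'}|\dot u_i(t')|^2dt'.
\]
Therefore $[Ru]\le\sqrt2e^r\frac{\pi+r}{11}[\xi]$.

Since $\sqrt2e^r<1.66$ and $\pi+r<3.3$, these estimates combine to
\[
[\xi]\le[Ry^0]+\tfrac{10.8}{11}[\xi].
\]
The number $[Ry^0]$ is finite because $y^0=O(e^{-2rt})$. Letting $k_1\to\infty$, we conclude that $e^{rt}C\xi$ is square integrable. So is $e^{-(M-rI)t}$, and variation of constants shows that $e^{rt}y(t)$ is bounded. The last assertion follows from Proposition~\ref{prop:main}.
\end{IEEEproof}

\section{Optimal pinning strengths}
We now choose strengths that attain the order of the limits in Proposition~\ref{prop:lim}. For $\sigma>0$ let $h=h^\D$, and let $C_\sigma=\diag\{\kappa_1,\dots,\kappa_n\}$ with $\kappa=(L+\sigma I)h$. Thus $\kappa$ vanishes outside $\D$, and
\begin{equation}\label{gain}
\kappa_i=\sigma+\sum_jA_{ij}(1-h_j),\qquad i\in\D.
\end{equation}
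In potential theory, $\kappa$ is the density of the equilibrium measure of $\D$. It is computed by solving one linear system. On an undirected network, $\kappa_i/\sigma$ is the expected number of agents whose walks first enter $\D$ at $i$ and do so before the exponential time. Each controller is therefore given a strength proportional to the number of agents that follow it.

\begin{lemma}\label{lem:eq}
On a reversible network, $C_\sigma\preceq L+\sigma I$, and for every $\varepsilon>0$,
\begin{equation}\label{eqrate}
\frac1{\mu(\varepsilon C_\sigma)}\le\frac1{\varepsilon\sigma}+\frac{1+\varepsilon}{\varepsilon\lD}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The self-adjoint matrix $L+\sigma I-C_\sigma$ has nonpositive off-diagonal entries and annihilates the positive vector $h$. By the Perron--Frobenius theorem it is positive semidefinite.

If all nodes are pinned, then $C_\sigma=\sigma I$ and (\ref{eqrate}) is immediate. Otherwise let $\mathcal F$ be the set of unpinned nodes, write $L_g=L_{\mathcal{FF}}$, and let $\hat C$ be the $\D$ block of $C_\sigma$. For $x>-\lD$, consider the Schur complement, or Kron reduction \cite{DB}, of $L+xI$:
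\[
Q(x)=L_{\D\D}+xI-A_{\D\mathcal F}(L_g+xI)^{-1}A_{\mathcal F\D}.
\]
We have $Q(0)\succeq0$, $Q(0)\one=0$ and $Q(\sigma)\one=\hat C\one$. Also $Q(x)=Q(0)+xW(x)$, where
\[
W(x)=I+A_{\D\mathcal F}L_g^{-1}(L_g+xI)^{-1}A_{\mathcal F\D}.
\]
The matrix $\sigma W(\sigma)$ is self-adjoint and entrywise nonnegative, with row sums $\kappa_i$. So $\hat C-\sigma W(\sigma)$ is a self-adjoint Laplacian, and $\sigma W(\sigma)\preceq\hat C$.

Let $m$ be the reciprocal of the right side of (\ref{eqrate}). Then $m<\lD$ and $m(\lD+\sigma)/(\lD-m)=\varepsilon\sigma$. The ratio $(\nu+\sigma)/(\nu-m)$ exceeds one and decreases for $\nu\ge\lD$, and $A_{\D\mathcal F}$ is the adjoint of $A_{\mathcal F\D}$. Hence
\[
mW(-m)\preceq m\,\frac{\lD+\sigma}{\lD-m}\,W(\sigma)\preceq\varepsilon\hat C.
\]
Thus $Q(-m)+\varepsilon\hat C\succeq0$. This is the Schur complement of the positive definite block $L_g-mI$ in $L+\varepsilon C_\sigma-mI$. Therefore $\mu(\varepsilon C_\sigma)\ge m$.
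\end{IEEEproof}

\begin{proposition}\label{prop:rate}
Suppose that the network is reversible and $\tau_r=0$. If $\beta(1/\tau)\le1/2$, then $r(C,\tau_p)\ge\mu(C)$ for all $\tau_p\le\tau$. Moreover, for every nonempty $\D$ and every $\tau>0$,
\begin{equation}\label{opt}
\max\Big\{\frac\tau{4\pi},\frac1\lD\Big\}\le\frac1{r^*}\le2\tau+\frac3\lD,
\end{equation}
and the strengths $C=\frac12C_{1/\tau}$ guarantee the rate $(2\tau+3/\lD)^{-1}$.
\end{proposition}
\begin{IEEEproof}
Let $\beta(1/\tau)\le1/2$. Then $C\prec\frac12(L+\frac\pi\tau I)$, so $\tau$ is admissible. By (\ref{mu}), $\mu(C)\le1/(2\tau)$. Suppose that $\lambda=-x+\jj\omega$ is a root with $0<x<\mu(C)$ and $\omega\ge0$. If $\omega=0$, then (\ref{scalar}) gives $x=a+be^{x\tau_p}\ge\mu(C)$, a contradiction.

If $\omega>0$, put $B=be^{x\tau_p}$ and $\phi=\omega\tau_p$. Then $\omega=B\sin\phi$ and $a=x-B\cos\phi$. In particular $b,\phi>0$ and $B\tau_p\sin\phi/\phi=1$. Since $(x+1/\tau)\tau_p\le3/2$,
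\[
a+\frac1\tau\le B\Big(\frac{3\sin\phi}{2\phi}-\cos\phi\Big).
\]
The bracket is less than $1.2$. For $\phi\ge\pi$, it is at most $(1+9/(4\pi^2))^{1/2}<1.11$. For $\phi=\pi-t\in(0,\pi]$, the inequality $\sin\phi\le4\phi(\pi-\phi)/\pi^2$ bounds it by $6t/\pi^2+\cos t$. The maximum of this function on $[0,\pi]$ is attained at $t=\arcsin(6/\pi^2)$ and is below $1.192$. Hence $a+1/\tau\le1.2\,e^{1/2}b<2b$, contrary to $\beta(1/\tau)\le1/2$. This proves the first assertion.

By Lemma~\ref{lem:eq}, that assertion applies to $C=\frac12C_{1/\tau}$, and $1/\mu(C)\le2\tau+3/\lD$. Conversely, let $\tau$ be admissible for some $C$. Then $r(C,0)=\mu(C)\le\min\{4\pi/\tau,\lD\}$ by (\ref{mu}) and Proposition~\ref{prop:main}.
\end{IEEEproof}

\begin{remark}
The order $\min\{1/\tau,\lD\}$ is insensitive to how robustness is specified. Under the time-varying delays (\ref{tv}), the strengths $\frac1{10}C_{\pi/\tau}$ guarantee the rate $(7\tau+22/\lD)^{-1}$, by Proposition~\ref{prop:tv} and Lemma~\ref{lem:eq}. Suppose instead that the delay is exactly $\tau$ and that the rate must hold for all $\alpha C$ with $1-\delta\le\alpha\le1$. Since $\mu(\alpha C)\ge\alpha\mu(C)$, the best rate then lies between $(1-\delta)/(2\tau+3/\lD)$ and $\min\{\tau^{-1}\log(4/\delta),\lD\}$.
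\end{remark}

\begin{remark}
The two sides of (\ref{opt}) differ by a factor of at most $8\pi+3<29$. So a pinned set that maximises $\lD$ among the sets of a given size is optimal within this factor for all $\tau$ simultaneously.

Individual strengths are essential here. For $C=cD$, where $D$ is the diagonal indicator matrix of $\D$, put $c_\tau=1/\rho((L+\frac\pi\tau I)^{-1}D)$. Admissibility requires $c\le4c_\tau$, and Proposition~\ref{prop:rate} applies to $c=c_\tau/(2\pi)$. The best guaranteed rate with a common strength therefore lies between $\mu(c_\tau D)/(2\pi)$ and $4\mu(c_\tau D)$. This can be far below $r^*$. In a star with $n$ nodes, unit weights and $\tau=1$, pinning the centre alone guarantees the rate $1/5$. If the centre and one leaf are pinned with a common strength, testing $C\preceq4(L+\pi I)$ at the leaf gives $c\le4(1+\pi)$. The guaranteed rate is then at most $\mu(C)\le2c/n<34/n$.
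\end{remark}

\section{Networks with transmission delay}
Let $l=\max_iL_{ii}$. We treat two situations together.

\textbf{(U)} The network is reversible, and either it is normalised ($K=lI$) or $l\tau_r\le1$.

Define $g=1+l\tau_r$, $\eta=\min\{\tau,\tau_r\}$, and the \emph{effective delay}
\begin{equation}\label{theta}
\theta=\frac{\tau}{g}+\eta+l\eta^2.
\end{equation}
The first term reflects the slowing of the network by the factor $g$. The other two come from weakly damped oscillations created by the transmission delay. The function $\beta$ is still given by (\ref{beta}), so Corollary~\ref{cor:top} again puts the conditions below in topological form. We have not optimised the constants.

\begin{proposition}\label{prop:trans}
Assume (U). If $\beta(1/\theta)\le1/10$, then $\tau$ is admissible. If $\tau$ is admissible, then $\beta(1/\theta)\le151$. If at least one node is unpinned, then, with $\Theta=g(\theta+1/\lD)$,
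\begin{equation}\label{opt2}
\frac{\Theta}{830}\le\max\Big\{\frac1{r^*},\tau_r\Big\}\le275\,\Theta,
\end{equation}
and the strengths $C=\frac1{10}C_{1/\theta}$ guarantee the rate $1/(275\,\Theta)$.
\end{proposition}
\begin{IEEEproof}
For a unit vector $v$, put $k=\ip v{Kv}$, $p=\ip v{Av}$, $b=\ip v{Cv}$ and $a=k-|p|$. By (U), we have $|p|\le k\le l$ and $1+k\tau_r\ge g/2$. Let
\[
\chi_0(\lambda)=\lambda+k-pe^{-\lambda\tau_r},\quad\chi(\lambda)=\chi_0(\lambda)+be^{-\lambda\tau_p}.
\]
Then $\chi(\lambda)=\ip v{\Delta(\lambda)v}$, so every root is a zero of $\chi$ for some $v$.

\emph{Sufficiency.} Let $\beta(1/\theta)\le1/10$ and $\tau_p\le\tau$. The vector $|v|$ of moduli satisfies $\ip{|v|}{L|v|}\le a$ and $\ip{|v|}{C|v|}=b$. Hence
\[
a+b\ge\mu(C),\qquad b\le\tfrac1{10}(a+1/\theta).
\]
We claim that
\begin{equation}\label{axis}
|\chi(\jj\omega)|\ge(a+b)/11\quad\text{for all real }\omega.
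\end{equation}
We may assume $\omega\ge0$. We always have $\Re\chi_0(\jj\omega)\ge a$. If $\omega\tau\le1$, then $\Re\chi(\jj\omega)\ge a+b/2$, and (\ref{axis}) holds. Let $\omega\tau>1$. If $\omega\tau_r\le1$, then
\begin{align*}
\Im\big(e^{\jj\omega\tau_r}\chi_0(\jj\omega)\big)&=\omega\cos\omega\tau_r+k\sin\omega\tau_r\\
&\ge\frac\omega2(1+k\tau_r)\ge\frac g{4\tau}\ge\frac1{4\theta}.
\end{align*}
If $\omega\tau_r>1$, then $\omega>1/\eta$ and
\[
|\chi_0(\jj\omega)|\ge\sqrt{k^2+\omega^2}-k\ge\frac{\omega^2}{\omega+2l}\ge\frac1{2\theta}.
\]
In both cases $|\chi_0(\jj\omega)|\ge\max\{a,1/(4\theta)\}\ge(a+1/\theta)/5$. Thus $|\chi(\jj\omega)|\ge(a+1/\theta)/10\ge(a+b)/11$, which proves (\ref{axis}). In particular there are no imaginary roots, and $\tau$ is admissible.

\emph{Necessity.} Let $\tau$ be admissible. Since $A\preceq K\preceq lI$,
\[
0\prec N(\sigma)=L+\sigma I+(1-e^{-\sigma\tau_r})A\preceq L+\sigma gI.
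\]
So (\ref{nec}) gives $C\preceq7.5(L+4gI/\tau)$, whence $\beta(g/\tau)\le30$. If $l\tau_r\le1$, then $\eta+l\eta^2\le2\tau\le4\tau/g$, and (\ref{mono}) gives $\beta(1/\theta)\le150$.

Otherwise $K=lI$ and $\tau_r>0$. Then $e^{\jj\omega\tau_r}N(\jj\omega)=L+\zeta I$, where $\zeta=(l+\jj\omega)e^{\jj\omega\tau_r}-l$. The argument of $\zeta+l$ increases by at least $2\pi$ when $\omega$ increases by $2\pi/\tau_r$. So there is an $\omega$ with
\[
\frac{3\pi}{2\tau}\le\omega\le\frac{3\pi}{2\tau}+\frac{2\pi}{\tau_r}<\frac{11}\eta
\]
for which $\zeta=\sqrt{l^2+\omega^2}-l>0$. By (\ref{high}), $\beta(\zeta)<1$. With $\theta'=\eta+l\eta^2$, we have $1/\zeta\ge1/\omega+l/\omega^2\ge\theta'/121$. So $\beta(1/\theta')\le121$ by (\ref{mono}). Another use of (\ref{mono}) gives
\[
\frac{\tau/g}{\theta}\,\beta(1/\theta)\le30,\qquad\frac{\theta'}\theta\,\beta(1/\theta)\le121.
\]
Adding these inequalities yields $\beta(1/\theta)\le151$.

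\emph{Attainable rate.} Let $\beta(1/\theta)\le1/10$ and put $r=\min\{\mu(C)/(25g),1/\tau_r\}$. By (\ref{mu}), $r\tau\le\mu(C)\theta/25\le1/250$. Since $e^t-1\le2t$ on $[0,1]$, we have for $0\le x\le r$ and $\tau_p\le\tau$
\[
|\chi(-x+\jj\omega)-\chi(\jj\omega)|\le2rg+2br\tau\le0.088\,(a+b).
\]
As $0.088<1/11$, (\ref{axis}) excludes roots with $-r\le\Re\lambda\le0$. So $r(C,\tau_p)\ge r$. For $C=\frac1{10}C_{1/\theta}$, Lemma~\ref{lem:eq} gives $\beta(1/\theta)\le1/10$ and $1/\mu(C)\le10\theta+11/\lD$. If a node is unpinned, then $\lD\le l$ and so $\tau_r\le\Theta$. Hence $1/r\le275\,\Theta$, and the right inequality in (\ref{opt2}) follows.

\emph{Limit on the rate.} Let $\tau$ be admissible for $C$. By (\ref{mu}) and the necessary condition, $\mu(C)\le\min\{151/\theta,\lD\}\le152g/\Theta$. Take $\tau_p=0$ and $x=\min\{r(C,0),1/\tau_r\}$. The self-adjoint matrix $\Delta(-x')$ is positive definite at $x'=0$ and nonsingular for $0\le x'<x$. So $\Delta(-x)\succeq0$. Let $v$ be a unit eigenvector of $L+C$ for $\mu(C)$, so that $p=k+b-\mu(C)$. Then
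\begin{align*}
0&\le e^{-x\tau_r}\chi(-x)=\mu(C)-(1-e^{-x\tau_r})(k+b)-xe^{-x\tau_r}\\
&\le\mu(C)-xe^{-x\tau_r}(1+k\tau_r)\le\mu(C)-\frac{xg}{2e}.
\end{align*}
Thus $x\le304e/\Theta<830/\Theta$, which gives the left inequality in (\ref{opt2}).
\end{IEEEproof}

\begin{remark}
In a normalised network with $1/l\le\tau_r\le\tau$, the effective delay has the order of $\tau/(l\tau_r)+l\tau_r^2$. It is smallest when $\tau_r$ has order $(\tau/l^2)^{1/3}$, and it then has order $(\tau^2/l)^{1/3}$. When $l\tau$ is large, a moderate transmission delay can therefore permit much larger pinning strengths than no transmission delay. For equal delays $\tau_r=\tau$ with $l\tau$ large, (\ref{opt2}) shows that the optimal time constant $1/r^*$ has the order of $l^2\tau^3+l\tau/\lD$.
\end{remark}

In summary, for reversible networks without transmission delay, and more generally under (U), the usable pinning strengths are governed by one Perron root. The best guaranteed rate, capped at $1/\tau_r$, depends on the pinned set only through $\lD$, up to absolute constants, and multiples of the strengths (\ref{gain}) attain it up to such constants. The necessary stability conditions concern the whole interval $[0,\tau]$ of pinning delays; we have not excluded separate windows of stability beyond $\tau_p^*$. The best upper constant in Proposition~\ref{prop:main} remains open. So do matching conditions for irregular networks with long transmission delays, and for directed networks, where Remark~\ref{rem:ring} shows that this Perron root is not enough.

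\begin{thebibliography}{99}
\bibitem{CLL} T. Chen, X. Liu, and W. Lu, ``Pinning complex networks by a single controller,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 54, pp. 1317--1326, 2007.
\bibitem{LA} W. Lu and F. M. Atay, ``Local pinning of networks of multi-agent systems with transmission and pinning delays,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 2657--2662, 2016.
\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol. 49, pp. 1520--1533, 2004.
\bibitem{BF} P.-A. Bliman and G. Ferrari-Trecate, ``Average consensus problems in networks of agents with delayed communications,'' \emph{Automatica}, vol. 44, pp. 1985--1995, 2008.
\bibitem{Pirani} M. Pirani, E. Moradi Shahrivar, B. Fidan, and S. Sundaram, ``Robustness of leader-follower networked dynamical systems,'' arXiv:1604.08651.
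\bibitem{MK} H. Moradian and S. S. Kia, ``On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems,'' arXiv:1812.04030.
\bibitem{HC} D. Huang and S. Chen, ``Dynamics of a delayed population patch model with the dispersion matrix incorporating population loss,'' arXiv:2302.01814.
\bibitem{AMM} Hocine Ahmed, Medani Mohamed, and Benarous Mohamed, ``When asymmetry raises the delay threshold: Hopf instability of a balanced directed feedback with non-commuting diffusion,'' arXiv:2612.42351.
\bibitem{ASZ} E. Astri, H. Saleem, and K. Zhang, ``Event-triggered pinning impulsive control of complex networks with actuation delays: Stability analysis and Zeno-free conditions,'' arXiv:2608.24074.
\bibitem{MM} R. H. Middleton and D. E. Miller, ``On the achievable delay margin using LTI control for unstable plants,'' \emph{IEEE Trans. Autom. Control}, vol. 52, pp. 1194--1207, 2007.
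\bibitem{RKL} A. Ringh, J. Karlsson, and A. Lindquist, ``An analytic interpolation approach to stability margins with emphasis on time delay,'' arXiv:1912.08734.
\bibitem{Ves} E. Vesentini, ``On the subharmonicity of the spectral radius,'' \emph{Boll. Un. Mat. Ital. (4)}, vol. 1, pp. 427--429, 1968.
\bibitem{Mas} L. Massouli\'e, ``Stability of distributed congestion control with heterogeneous feedback delays,'' \emph{IEEE Trans. Autom. Control}, vol. 47, pp. 895--902, 2002.
\bibitem{Tau} O. Taussky, ``A recurring theorem on determinants,'' \emph{Amer. Math. Monthly}, vol. 56, pp. 672--676, 1949.
\bibitem{RW} S. Ruan and J. Wei, ``On the zeros of transcendental functions with applications to stability of delay differential equations with two delays,'' \emph{Dyn. Contin. Discrete Impuls. Syst. Ser. A}, vol. 10, pp. 863--874, 2003.
\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
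\bibitem{KT} P. P. Khargonekar and A. Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 30, pp. 1005--1013, 1985.
\bibitem{BFT} H. Bercovici, C. Foias, and A. Tannenbaum, ``A spectral commutant lifting theorem,'' \emph{Trans. Amer. Math. Soc.}, vol. 325, pp. 741--763, 1991.
\bibitem{King} J. F. C. Kingman, ``A convexity property of positive matrices,'' \emph{Quart. J. Math.}, vol. 12, pp. 283--284, 1961.
\bibitem{Maz} V. G. Maz'ya, \emph{Sobolev Spaces}. Springer, 1985.
\bibitem{FOT} M. Fukushima, Y. Oshima, and M. Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter, 2011.
\bibitem{Yorke} J. A. Yorke, ``Asymptotic stability for one dimensional differential-delay equations,'' \emph{J. Differential Equations}, vol. 7, pp. 189--202, 1970.
\bibitem{KL} C.-Y. Kao and B. Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol. 40, pp. 1429--1434, 2004.
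\bibitem{DB} F. D\"orfler and F. Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 60, pp. 150--163, 2013.
\end{thebibliography}
\end{document}
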